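# On the Limits of Thresholding and Regularization for ℓ₀-Constrained Inverse Covariance Estimation near the Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ₀-constrained Gaussian likelihood problem is commonly solved by thresholded gradient steps, stabilized by a ridge term or by eigenvalue bounds. We show that each of these devices can fail on covariance matrices arbitrarily close to the identity in spectral norm. Given a budget $K$ with $n^{15/8}\le K=o(n^2/\log n)$ and large $n$, we construct such an $n\times n$ matrix for which $\lceil n^{15/8}\rceil$ nonzeros attain almost all of the possible likelihood gain over the diagonal model. On this matrix, the homotopy approximate Newton algorithm of Phan and Menickelly, started from a diagonal matrix and allowed $K$ nonzeros, attains a vanishing fraction of the gain for all stepsizes and ridge parameters. A second construction shows that any fixed upper bound on the eigenvalues can raise the required number of nonzeros from $n^{1+\eta}$, for any $\eta>0$, to order $n^2$. Conversely, for correlation matrices within spectral distance $1/8$ of the identity, the best well-conditioned solution loses at most a factor $O(\sqrt n)$ in gain.

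**Summary of Contribution:** In sparse least squares, well-conditioned data make thresholding nearly optimal after a constant-factor relaxation of the sparsity level. We prove that this principle fails for inverse covariance estimation.

**Keywords:** ℓ₀-constrained • inverse covariance • gradient projection • homotopy • lower bounds

## 1. Introduction

Let $\mathbf S\succ\mathbf 0$ be an $n\times n$ covariance matrix. The best Gaussian fit whose precision matrix has at most $\kappa$ nonzeros solves

$$\min_{\mathbf X\succ \mathbf 0}\ f_0(\mathbf X)=\operatorname{tr}(\mathbf{SX})-\log\det\mathbf X\quad\text{s.t.}\quad\|\mathbf X\|_0\le\kappa. \tag{1}$$

The usual convex substitute is

$$\min_{\mathbf X\succ \mathbf 0}\ f_0(\mathbf X)+\beta\sum_{i,j}|X_{ij}|,\qquad\beta>0. \tag{2}$$

Phan and Menickelly (2020) proved that no solution of (2) solves (1), and proposed the homotopy approximate Newton algorithm HANA. It applies projected gradient and Newton steps to

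$$\min_{\mathbf X\succ \mathbf 0}\ f_\lambda(\mathbf X)=f_0(\mathbf X)+\frac\lambda2\|\mathbf X\|_F^2\quad\text{s.t.}\quad\|\mathbf X\|_0\le\kappa, \tag{3}$$

while $\lambda$ decreases toward zero and the budget decreases from some $\kappa_0$ to its target. Their analysis bounds the eigenvalues of the iterates and concludes that accumulation points are stationary. We ask whether stationarity can be upgraded to approximate optimality, and the eigenvalue bounds made independent of $n$, in the most favorable case $\|\mathbf S-\mathbf I\|_2\le\varepsilon$.

General theory suggests that both should be possible. Hard thresholding matches the best sparse objective value once the budget is multiplied by the squared restricted condition number (Jain et al. 2014). Axiotis and Sviridenko (2021) reduced this to a linear factor. The known obstructions to improving these guarantees are the distractor example of Foster et al. (2015) and the conditional hardness result of Lin et al. (2026). Both concern least squares, and they give large factors only when the data are badly conditioned. In our setting the Hessian of $f_0$ at its unconstrained minimizer is $\mathbf S\otimes\mathbf S$, which is almost the identity. Yuan et al. (2014) bring (1) closer to this theory by adding eigenvalue constraints.

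We answer both questions negatively. Suppose that $\mathbf S\neq\mathbf I$ has unit diagonal, so that $\mathbf I$ is the best diagonal solution. Define the *gain* and the *relative gain* by

$$G(\mathbf X)=f_0(\mathbf I)-f_0(\mathbf X),\qquad R(\mathbf X)=G(\mathbf X)/G(\mathbf S^{-1})\le1.$$

Thus $1-R(\mathbf X)$ is the entropy loss of $\mathbf X$ divided by that of the diagonal model. Our results are as follows. The first two hold for fixed $\varepsilon$ and large $n$.

- **Thresholding (Theorem 1).** For $\kappa=\lceil n^{15/8}\rceil$, the optimum of (1) can have $R\ge1-\varepsilon$ while HANA, with its diagonal start and $\kappa_0=2\kappa$, has $R=O(n^{-1/8}\log n)$. For any prescribed $\kappa_0\geq\kappa$ with $\kappa_0=o(n^2/\log n)$, there is such an instance on which HANA has $R=o(1)$.
- **Regularization (Theorem 2).** A fixed eigenvalue bound can raise the number of nonzeros needed from $n^{1+\eta}$ to order $n^2$, which is essentially the largest possible gap. A fixed ridge parameter can raise it from $n^{3/2+\eta}$ to order $n^2$.
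- **A converse (Theorem 3).** When $\varepsilon\le1/8$, the best well-conditioned solution loses at most a factor $O(\sqrt n)$ in gain. The loss in Theorem 1 is of order at least $n^{1/8}$.

The mechanism is that $f_0$ charges a large eigenvalue only linearly. A good sparse solution therefore has to approximate $\mathbf S^{-1}$ only in trace norm, and this can take far fewer entries than approximation in Frobenius norm.

Related effects are known elsewhere. Krauthgamer and Sapir (2022) showed that sparse approximability need not transfer between Schatten norms. Here the target must in addition be close to the identity and the approximant positive definite. Malykhin (2020), building on Alman and Williams (2017), showed that the Walsh system has low-dimensional approximations in $L_p$ for $p<2$, although it has none in $L_2$. For prescribed banded patterns, ill-conditioned fits to well-conditioned data correspond to the growth of orthogonal polynomials in Steklov's problem (Denisov 2018). Our bounds hold over all sparsity patterns.

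Section 2 gives the basic construction. Section 3 proves the lower bound for HANA and related methods. Section 4 treats eigenvalue bounds and ridge terms, and Section 5 concludes.

### 1.1. Notation

A *correlation matrix* is a positive definite matrix with unit diagonal, and we write it as $\mathbf S=\mathbf I+\mathbf E$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf{AB})$ for symmetric matrices. The letter $C$ denotes absolute constants.

For functions on a finite set, $\mathbb E$ and $\|\cdot\|_p$ refer to the uniform distribution. For $g:\mathbb F_2^\nu\to\mathbb R$, let $\hat g(a)=\mathbb E_x\,g(x)(-1)^{a\cdot x}$, and let $\mathbf M(g)$ be the matrix of order $2^\nu$ whose $(a,a')$ entry is $\hat g(a+a')$. These matrices have a common orthonormal eigenbasis, and the eigenvalues of $\mathbf M(g)$ are the values of $g$. For $H:\{\pm1\}^N\to\mathbb R$, we write $\hat H(T)$ for the coefficient of $\prod_{j\in T}\xi_j$ in its multilinear expansion.

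## 2. Preliminary Results

Because $\mathbf S\succ\mathbf 0$, the level sets of (1) and (3) are compact, and global minimizers exist for $\kappa\ge n$. For a correlation matrix,

$$G(\mathbf X)=-\langle\mathbf E,\mathbf X\rangle-\Phi(\mathbf X),\qquad\Phi(\mathbf X)=\operatorname{tr}\mathbf X-\log\det\mathbf X-n\ge0. \tag{4}$$

We repeatedly use

$$x^2/3\le x-\log(1+x)\le x^2\qquad(|x|\le1/2). \tag{5}$$

**Lemma 1.** *Let $\mathbf S$ be a correlation matrix with $\|\mathbf E\|_2\le1/2$. Let $\mathbf F$ be symmetric with zero diagonal and $\|\mathbf F\|_2\le1/2$.*

*i. $G(\mathbf S^{-1})\ge\|\mathbf E\|_F^2/3$.*

*ii. If $\mathbf F$ agrees with $\mathbf E$ on the support of $\mathbf X\succ\mathbf 0$, then $G(\mathbf X)\le\|\mathbf F\|_F^2$.*

*iii. If $\langle\mathbf E,\mathbf F\rangle\ge\|\mathbf F\|_F^2$, then $G(\mathbf I-\mathbf F/2)\ge\langle\mathbf E,\mathbf F\rangle/4$.*

**Proof.** We have $G(\mathbf S^{-1})=\operatorname{tr}\mathbf E-\log\det(\mathbf I+\mathbf E)$, so (i) follows from (5). In (ii), replacing $\mathbf S$ by $\mathbf I+\mathbf F$ leaves $G(\mathbf X)$ unchanged. Hence $G(\mathbf X)\le\operatorname{tr}\mathbf F-\log\det(\mathbf I+\mathbf F)\le\|\mathbf F\|_F^2$. In (iii), (4) and (5) give $G(\mathbf I-\mathbf F/2)\ge\langle\mathbf E,\mathbf F\rangle/2-\|\mathbf F\|_F^2/4$. □

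All of our examples come from two functions on $\{\pm1\}^N$:

$$u(\xi)=\cos\Big(\theta\sum_j\xi_j\Big),\qquad v(\xi)=\cos\Big(\frac\theta2\sum_j\xi_j\Big),\qquad u=2v^2-1.$$

Expanding $\prod_j(\cos\theta+\mathrm i\,\xi_j\sin\theta)$ gives

$$\hat u(T)=\operatorname{Re}(\mathrm i^{|T|})\,(\cos\theta)^{N-|T|}(\sin\theta)^{|T|}. \tag{6}$$

The squared coefficients of $u$ of degree $j$ therefore sum to at most $\mathbb P\{\operatorname{Bin}(N,\sin^2\theta)=j\}$. The same holds for $v$ with $\theta/2$ in place of $\theta$. Let $q$ be the part of $v$ of degree at most $r$. Since $\|q+v\|_2\le2$,

$$\|q^2-v^2\|_1\le2\|q-v\|_2\le2\,\mathbb P\{\operatorname{Bin}(N,\sin^2(\theta/2))>r\}^{1/2}. \tag{7}$$

For small $\theta$, halving the angle divides the typical degree by four, whereas squaring only doubles it. So $2q^2-1$ approximates $u$ in $L_1$ with about half the degree that is needed in $L_2$. The square also supplies positive definiteness.

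To obtain matrices, choose $a_1,\dots,a_N\in\mathbb F_2^\nu$ and signs $\sigma_1,\dots,\sigma_N$. Put $\xi_j(x)=\sigma_j(-1)^{a_j\cdot x}$, and write $\tilde H(x)=H(\xi(x))$ for any function $H$ on the cube.

**Lemma 2.** *Let $0<\rho\le1/8$, $\mu=\mathbb E\tilde u$ and $\Delta=\|\tilde q^2-\tilde v^2\|_1$, and suppose that $V=\mathbb E(\tilde u-\mu)^2>0$. Define*

$$\mathbf S=\mathbf I-\rho\,\mathbf M(\tilde u-\mu),\qquad\mathbf X=\mathbf M\big(1-\rho(1+\mu)+2\rho\tilde q^2\big).$$

*Then $\mathbf S$ is a correlation matrix with $\|\mathbf S-\mathbf I\|_2\le2\rho$ and $G(\mathbf S^{-1})\ge2^\nu\rho^2V/3$. Moreover $\mathbf X\succ\mathbf 0$,*

$$\|\mathbf X\|_0\le2^\nu\sum_{j\le2r}\binom Nj,\qquad\text{and}\qquad1-R(\mathbf X)\le12\rho^2+\frac{12\Delta}{\rho V}.$$

**Proof.** The function $\tilde u-\mu$ has mean zero and modulus at most 2. Together with Lemma 1(i), this gives the claims about $\mathbf S$. The polynomial $q^2$ has degree at most $2r$, and each of its monomials becomes one signed character of $\mathbb F_2^\nu$. This gives the bound on $\|\mathbf X\|_0$.

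Put $s=1-\rho(\tilde u-\mu)$, $p_0=1+\rho(\tilde u-\mu)$ and $p=p_0+2\rho(\tilde q^2-\tilde v^2)$. Then $\mathbf S=\mathbf M(s)$, $\mathbf X=\mathbf M(p)$, and $p,p_0\ge3/4$. In particular $\mathbf X\succ\mathbf 0$, and

$$f_0(\mathbf X)-f_0(\mathbf S^{-1})=2^\nu\,\mathbb E[sp-\log(sp)-1].$$

As a function of $p\ge3/4$, the bracket has derivative $s-1/p$, whose modulus is at most 2. Since $sp_0=1-\rho^2(\tilde u-\mu)^2$, its value at $p_0$ is at most $4\rho^4(\tilde u-\mu)^2$ by (5). The expectation is therefore at most $4\rho^4V+4\rho\Delta$. Dividing by the lower bound on $G(\mathbf S^{-1})$ finishes the proof. □

## 3. A Lower Bound for Gradient-Guided Methods

### 3.1. The Class of Algorithms

The lower bound depends only on how an algorithm discovers new entries. Recall that $\nabla f_0(\mathbf X)=\mathbf S-\mathbf X^{-1}$.

**Definition 1.** Fix a budget $K$. A pair $(i,j)$ with $i\ne j$ is *proposed at* $\mathbf X\succ\mathbf 0$ if, for some $\gamma\in\mathbb R$, fewer than $K$ entries of $\nabla f_0(\mathbf X)+\gamma\mathbf X$ exceed its $(i,j)$ entry in absolute value. A sequence $\mathbf X^0,\mathbf X^1,\dots$ of positive definite matrices, each with at most $K$ nonzeros, is a *gradient-guided run* if every $\mathbf X^k$ is block diagonal with respect to the connected components of the graph of pairs proposed at $\mathbf X^0,\dots,\mathbf X^{k-1}$. In particular, $\mathbf X^0$ is diagonal.

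The iterates of HANA with $\kappa_0\le K$ and a diagonal starting point form such a run. Indeed,

$$\mathbf X-\alpha\nabla f_\lambda(\mathbf X)=-\alpha\big(\nabla f_0(\mathbf X)+(\lambda-1/\alpha)\mathbf X\big),$$

so every off-diagonal pair retained by a gradient projection is proposed. A Newton working set contains only positions that are nonzero in the current iterate, the previous iterate, or a projected gradient point. The alternating projections between homotopy stages consist of thresholding and eigenvalue clipping, and both preserve block diagonal structure.

The definition also covers gradient hard thresholding pursuit and forward selection by gradient magnitude from a diagonal start. It permits arbitrary stepsizes, exact refitting and any number of iterations.

### 3.2. A Block That No Sparse Matrix Fits

We will divert the algorithm with distractor entries, as Foster et al. (2015) do for regression. Our distractors must work at every sparse iterate. We obtain them by counting sign patterns, a technique that goes back to Alon et al. (1985).

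We use the following form of Warren's (1968) bound (Matoušek 2002, theorem 6.2.1). If $P\ge K\ge2$, then $P$ real polynomials of degree at most $D$ in $K$ variables realize at most $(50DP/K)^K$ sign vectors in $\{-1,0,1\}^P$.

**Lemma 3.** *Let $n$ be sufficiently large, let $K\ge n$, and let $J\subseteq\{1,\dots,n\}$ have size $b=\lceil10\sqrt{K\log n}\,\rceil$. There is a symmetric matrix $\mathbf B$ indexed by $J$, with zero diagonal, off-diagonal entries $\pm1$ and $\|\mathbf B\|_2\le3\sqrt b$, that has the following property. For every $n\times n$ matrix $\mathbf X\succ\mathbf 0$ with $\|\mathbf X\|_0\le K$, at least $K$ ordered pairs of distinct $i,j\in J$ satisfy*

$$X_{ij}=0\qquad\text{and}\qquad B_{ij}(\mathbf X^{-1})_{ij}\le0.$$

**Proof.** Let $P=\binom b2\ge48K\log n$. The nonzeros of $\mathbf X$ on or above the diagonal lie in one of at most $n^{2K}$ sets of $K$ positions. Fix such a set. Since $\det\mathbf X>0$, the signs of $(\mathbf X^{-1})_{ij}$ for $i<j$ in $J$ are the signs of $P$ cofactors. These are polynomials of degree less than $n$ in $K$ variables. In total, at most $n^{2K}(25n^2)^K\le n^{5K}$ sign vectors occur.

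Choose the entries of $\mathbf B$ above the diagonal independently and uniformly. For a fixed sign vector, each product with $B_{ij}$ is nonpositive with probability at least $1/2$. By Hoeffding's inequality, the probability that at most $P/4$ products are nonpositive is at most $e^{-P/8}\le n^{-6K}$.

With probability tending to one, every $\mathbf X$ therefore has more than $P/2\ge2K$ ordered pairs with $B_{ij}(\mathbf X^{-1})_{ij}\le0$. At most $K$ of them lie in its support. Finally, $\|\mathbf B\|_2/\sqrt b\to2$ in probability (Füredi and Komlós 1981). □

### 3.3. The Example

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Let $\kappa=\lceil n^{15/8}\rceil$, and let $K=K(n)$ be integers with $\kappa\le K=o(n^2/\log n)$. For all sufficiently large $n$, there is an $n\times n$ correlation matrix $\mathbf S$ with $\|\mathbf S-\mathbf I\|_2\le\varepsilon$ such that the following hold.*

*i. Every global minimizer of (1) has $R\ge1-\varepsilon$.*

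*ii. Every iterate of every gradient-guided run with budget $K$ has $R\le CK\log n/n^2$.*

*iii. If a solution of (2) has at most $K$ nonzeros, then every positive definite matrix supported within its support has $R\le CK\log n/n^2$.*

*iv. If $\mathbf X$ is feasible for (1) and $\mathbf X\preceq t\mathbf I$ with $t\ge1$, then $R(\mathbf X)\le Ctn^{-1/8}$. For $\lambda>0$, every global minimizer of (3) has $R\le Cn^{-1/8}/\lambda$.*

**Proof.** Let $\rho=\varepsilon/8$, and choose $N$ with $n/4<2^N\le n/2$. Apply Lemma 2 with $\nu=N$, the standard basis $a_1,\dots,a_N$, all $\sigma_j=1$, and

$$\theta=\pi/4,\qquad r=\lfloor0.147N\rfloor.$$

Call the resulting matrices $\mathbf S_1$ and $\mathbf X_1$. Here $x\mapsto\xi(x)$ is a bijection onto the cube. We have $\mathbb Eu=2^{-N/2}$ and $\mathbb Eu^2=(1+\cos^N2\theta)/2=1/2$, so $V=1/2-2^{-N}$. By (6), every off-diagonal entry of $\mathbf S_1$ has modulus at most

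$$\tau=\rho\,2^{-N/2}\le2\rho/\sqrt n.$$

Take $\mathbf B$ from Lemma 3, noting that $b=o(n)$, and set

$$\mathbf S=\mathbf S_1\oplus(\mathbf I_b+3\tau\mathbf B)\oplus\mathbf I_{n-2^N-b},$$

where $J$ indexes the second block. Since $\|3\tau\mathbf B\|_2\le18\rho\sqrt{b/n}$, we have $\|\mathbf S-\mathbf I\|_2\le2\rho$ for large $n$. Also, for large $n$,

$$G(\mathbf S^{-1})\ge\rho^2n/25. \tag{8}$$

Let $\mathcal B$ be the space of symmetric matrices whose off-diagonal entries vanish outside $J\times J$. By Lemma 1(ii) and (8), every positive definite $\mathbf X\in\mathcal B$ satisfies

$$G(\mathbf X)\le9\tau^2b^2,\qquad R(\mathbf X)\le CK\log n/n^2=o(1). \tag{9}$$

i. Since $\sin^2(\pi/8)<0.1465$, (7) gives $\Delta\to0$. The binary entropy of $0.294$ is less than $0.874$, so $\sum_{j\le2r}\binom Nj\le2^{0.874N}$. Thus $\mathbf X_1\oplus\mathbf I$ is feasible for large $n$. By Lemma 2, it attains a fraction at least $1-12\rho^2-o(1)$ of the gain available in the first block. By (9), the other blocks account for a fraction $o(1)$ of $G(\mathbf S^{-1})$. The claim follows because $12\rho^2\le\varepsilon/4$.

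ii. Suppose that $\mathbf X\in\mathcal B$ is positive definite with $\|\mathbf X\|_0\le K$. Then $\mathbf X^{-1}\in\mathcal B$. For every $\gamma$, the off-diagonal entries of $\mathbf S-\mathbf X^{-1}+\gamma\mathbf X$ outside $J\times J$ equal those of $\mathbf S$, so they have modulus at most $\tau$. At the $K$ pairs supplied by Lemma 3, the entries have modulus at least $3\tau$. Hence only pairs in $J\times J$ are proposed at $\mathbf X$. By induction the whole run stays in $\mathcal B$, and (9) applies.

iii. A solution $\mathbf X$ of (2) satisfies $|S_{ij}-(\mathbf X^{-1})_{ij}|\le\beta$ for all $i,j$. If $\|\mathbf X\|_0\le K$, Lemma 3 forces $\beta\ge3\tau$. We now recover the familiar screening rule (Mazumder and Hastie 2012). Set the off-diagonal entries of $\mathbf X$ outside $J\times J$ to zero. The result is positive definite, and by Fischer's inequality its determinant is no smaller. Since $\beta>\tau$, the rest of the objective strictly decreases unless $\mathbf X\in\mathcal B$. Therefore $\mathbf X\in\mathcal B$, and (9) applies.

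iv. For every feasible $\mathbf X$ and every scalar $a$,

$$|\langle\mathbf E,\mathbf X\rangle|\le3\tau\sqrt\kappa\,\|\mathbf X-a\mathbf I\|_F. \tag{10}$$

For $0<x\le t$ we have $x-1-\log x\ge(x-1)^2/(2t)$. Thus $\mathbf X\preceq t\mathbf I$ implies $\Phi(\mathbf X)\ge\|\mathbf X-\mathbf I\|_F^2/(2t)$. Combining this with (4) and (10) gives $G(\mathbf X)\le9\tau^2\kappa t/2$.

The function $\Phi(\mathbf X)+\frac\lambda2\|\mathbf X\|_F^2$ is $\lambda$-strongly convex and is minimized at some $a\mathbf I$. If $\mathbf X$ solves (3), then $f_\lambda(\mathbf X)\le f_\lambda(a\mathbf I)$, and so $\frac\lambda2\|\mathbf X-a\mathbf I\|_F^2\le-\langle\mathbf E,\mathbf X\rangle$. By (4) and (10), $G(\mathbf X)\le18\tau^2\kappa/\lambda$. Both claims now follow from (8). □

By parts (i) and (iv), every global minimizer of (1) has an eigenvalue of order at least $n^{1/8}$. Moreover, a homotopy that solves each subproblem (3) to global optimality must reach $\lambda=O(n^{-1/8})$ before it attains a constant fraction of the gain. Part (iii) strengthens theorem 1 of Phan and Menickelly (2020) on this instance: the ℓ₁ model loses almost all of the gain even after its shrinkage is removed by refitting.

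### 3.4. Sampled Data

The exact zeros in the example are not essential.

**Corollary 1.** *Let $\boldsymbol\Sigma$ be the matrix constructed in Theorem 1, and evaluate $R$ with respect to $\boldsymbol\Sigma$. Let $\mathbf S=\frac1m\sum_i\mathbf y_i\mathbf y_i^T$ be formed from $m\ge C\varepsilon^{-2}n\log n$ independent samples of $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. With probability tending to one, every global minimizer of (1) for $\mathbf S$ has $R\ge1-\varepsilon-o(1)$, whereas every iterate of every gradient-guided run for $\mathbf S$ with budget $K$ has $R\le CK\log n/n^2$.*

**Proof.** Standard Gaussian estimates (Vershynin 2018, chapters 2 and 4) give $\max_{i,j}|S_{ij}-\Sigma_{ij}|\le C\sqrt{\log n/m}$ and $\|\mathbf S-\boldsymbol\Sigma\|_2\le C\sqrt{n/m}$ with probability tending to one. Our choice of $m$ makes these at most $\tau/2$ and $o(1)$, respectively. The proof of Theorem 1(ii) then applies with $3\tau/2$ and $5\tau/2$ in place of $\tau$ and $3\tau$.

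Both covariance matrices lie between $\mathbf I/2$ and $2\mathbf I$. For either one, $f_0(\mathbf X)\ge\operatorname{tr}\mathbf X/4-n$ and $f_0(\mathbf I)\le2n$, so its minimizers have trace at most $12n$. The two objectives differ by $o(n)$ on such matrices. The claim about minimizers follows from (8) and Theorem 1(i). □

## 4. Analysis of Eigenvalue Bounds and Ridge Terms

The gap in sparsity becomes much wider when the eigenvalue bound or the ridge parameter is fixed. We use a small angle $\theta$ and compress a large cube into $\mathbb F_2^\nu$. Let $n=2^\nu$, and choose all $a_j$ and $\sigma_j$ independently and uniformly. For distinct $x,y,z$, the vectors $x+y$ and $x+z$ are linearly independent. Hence $\xi(x),\xi(y),\xi(z)$ are independent and uniform on the cube.

**Lemma 4.** *Suppose that $\|H\|_4\le A$ and $|\hat H(T)|\le A/\sqrt n$ for all $T$, and let $h=\tilde H$. Then the expected value of $\sum_a\hat h(a)^4$ is at most $4A^4/n$.*

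**Proof.** We have $\sum_a\hat h(a)^4=\mathbb E_{x,y,z}\,h(x)h(y)h(z)h(x+y+z)$. The point $\xi(x+y+z)$ is the coordinatewise product of $\xi(x),\xi(y),\xi(z)$. For distinct $x,y,z$, the expected value of the summand is therefore $\sum_T\hat H(T)^4\le A^4/n$. The other triples form a fraction at most $3/n$, and each contributes at most $A^4$ by Hölder's inequality. □

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, $\eta\in(0,1/2)$ and $t\ge1$. There is $c>0$ such that, for every sufficiently large power of two $n$, each of the following statements holds for some $n\times n$ correlation matrix with $\|\mathbf S-\mathbf I\|_2\le\varepsilon$.*

*i. The optimum of (1) with $\kappa=\lceil n^{1+\eta}\rceil$ has $R\ge1-\varepsilon$. Every $\mathbf X\succ\mathbf 0$ with $\|\mathbf X\|_2\le t$ and $\|\mathbf X\|_0\le cn^2$ has $R\le\varepsilon$.*

*ii. The optimum of (1) with $\kappa=\lceil n^{3/2+\eta}\rceil$ has $R\ge1-\varepsilon$. Every $\mathbf X\succ\mathbf 0$ with $\|\mathbf X\|_F\le t\sqrt n$ and $\|\mathbf X\|_0\le cn^2$ has $R\le\varepsilon$.*

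**Proof.** Set $\rho=\varepsilon/8$ and $\delta=\rho\varepsilon/(256t)$. For a constant $\omega\ge2$, let

$$\theta=\omega/\sqrt N,\qquad r=\lfloor(1+\eta/4)\omega^2/4\rfloor,\qquad k_0=\lceil(1-\eta/4)\omega^2\rceil.$$

As $N\to\infty$, the mean and variance of $\operatorname{Bin}(N,\sin^2\theta)$ tend to $\omega^2$. Those of $\operatorname{Bin}(N,\sin^2(\theta/2))$ tend to $\omega^2/4$, and $\mathbb Eu=\cos^N\theta\to e^{-\omega^2/2}$. By Chebyshev's inequality and (7), we can fix $\omega$ so that, for all large $N$,

$$\|q^2-v^2\|_1\le\delta,\qquad\sum_{|T|<k_0}\hat u(T)^2\le\delta^2,\qquad|\mathbb Eu|\le\delta/2. \tag{11}$$

For (i), fix an integer $k>2r/\eta$ and put $p=1$. For (ii), put $k=k_0$ and $p=2$, and note that $2r/k<1/2+\eta$. In both cases let $N=\lceil n^{1/k}\rceil$. We construct a decomposition

$$u=\varphi+H,\qquad\|\varphi\|_p\le\delta,\qquad\|H\|_4\le A,\qquad\max_T|\hat H(T)|\le AN^{-k/2}\le A/\sqrt n, \tag{12}$$

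where $A$ does not depend on $n$. By (6), we can write $\hat u(T)=m_jN^{-j/2}$ for $|T|=j$, with $|m_j|\le\omega^j$. In particular, $|\hat u(T)|\le\omega^kN^{-k/2}$ when $|T|\ge k$ and $N\ge\omega^2$.

**Case 1** ($p=1$). We reproduce the low-degree coefficients of $u$ with small multiples of biased product densities. For $0\le z\le\sqrt N$, let $\psi_z(\xi)=\prod_j(1+z\xi_j/\sqrt N)$. Then

$$\|\psi_z\|_1=1,\qquad\hat\psi_z(T)=(z/\sqrt N)^{|T|},\qquad\|\psi_z\|_4^4\le e^{7z^2}.$$

For $L\ge1$, let $w_0,\dots,w_{k-1}$ solve the Vandermonde system

$$\sum_lw_l=0,\qquad\sum_lw_l\,l^j=m_jL^{-j}\quad(1\le j<k).$$

Its matrix depends only on $k$, and its right-hand sides have modulus at most $\omega^k/L$. We can therefore fix $L$, independently of $N$, so that $\sum_l|w_l|\le\delta/2$.

For $N\ge(kL)^2$, put $\varphi=\mathbb Eu+\sum_lw_l\psi_{lL}$. Then $\|\varphi\|_1\le\delta$, and $\varphi$ has the same coefficients as $u$ below degree $k$. Its other coefficients have modulus at most $(kL)^kN^{-k/2}$, and $\|\varphi\|_4$ is bounded independently of $N$. This proves (12).

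**Case 2** ($p=2$). Let $\varphi$ be the part of $u$ of degree less than $k$. Then $\|\varphi\|_2\le\delta$ by (11). Bonami's inequality gives $\|\varphi\|_4\le3^{k/2}\|\varphi\|_2$ (O'Donnell 2014, chapter 9), and (12) follows.

We now choose the $a_j$ and $\sigma_j$. Write $h=\tilde H$. By Markov's inequality, (11), (12) and Lemma 4, each of the bounds

$$\Delta\le4\delta,\qquad\|\tilde\varphi\|_p\le4\delta,\qquad\sum_a\hat h(a)^4\le16A^4/n$$

fails with probability at most $1/4$. The variance of $u$ on the cube tends to $(1-e^{-\omega^2})^2/2>1/4$. Since $u$ is bounded and the points $\xi(x)$ are pairwise independent, $V\ge1/4$ with probability tending to one. Fix a choice for which all four bounds hold, and take $\mathbf S$ from Lemma 2.

The sparse matrix of Lemma 2 has at most $n(N+1)^{2r}=O(n^{1+2r/k})$ nonzeros, so it is feasible for large $n$. It satisfies $1-R\le12\rho^2+192\delta/\rho\le\varepsilon$.

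Now let $\mathbf X$ satisfy the stated norm and sparsity bounds. In both cases $\|\mathbf X\|_F\le t\sqrt n$. We have

$$-\mathbf E/\rho=\mathbf M(\tilde\varphi-\mathbb E\tilde\varphi)+\mathbf M(h-\mathbb Eh).$$

The first matrix has trace norm at most $8\delta n$ in Case 1 and Frobenius norm at most $4\delta\sqrt n$ in Case 2. Its inner product with $\mathbf X$ is therefore at most $8\delta tn$. The fourth powers of the entries of the second matrix sum to at most $16A^4$. By Hölder's inequality, its inner product with $\mathbf X$ is at most

$$2A\,\|\mathbf X\|_0^{1/4}\,\|\mathbf X\|_F\le2Ac^{1/4}tn.$$

Since $G(\mathbf S^{-1})\ge\rho^2n/12$, (4) gives

$$R(\mathbf X)\le\frac{12t}{\rho}\big(8\delta+2Ac^{1/4}\big)=\frac{3\varepsilon}8+\frac{24tAc^{1/4}}\rho.$$

This is at most $\varepsilon$ when $c$ is small enough. □

**Remark 1.** Scaling preserves feasibility, so every local minimizer of (3) satisfies $\operatorname{tr}(\mathbf{SX})+\lambda\|\mathbf X\|_F^2=n$. For fixed $\lambda>0$, Theorem 2(ii) with $t=\max(1,\lambda^{-1/2})$ therefore covers every local or global minimizer of (3) at every budget up to $cn^2$.

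Our last result limits the gain that ill-conditioning can buy at a given budget.

**Theorem 3.** *Let $\mathbf S$ be a correlation matrix with $\|\mathbf S-\mathbf I\|_2\le1/8$, let $n\le\kappa\le n^2$, and let $\mathbf X^*$ solve (1). There is a feasible $\mathbf X$ with $\frac34\mathbf I\preceq\mathbf X\preceq\frac54\mathbf I$ and*

$$G(\mathbf X)\ge\frac{G(\mathbf X^*)}{44\lceil\sqrt n\,\rceil}.$$

**Proof.** Let $k=\lfloor(\kappa-n)/2\rfloor$ be the number of available edges. We may assume $k\ge1$. Put $D=\lceil\sqrt n\,\rceil$ and $e_i=\sum_jE_{ij}^2\le1/64$. We build two candidates.

First, let $\zeta(x)=|x|\min(|x|,1/(2D))$. Among graphs with at most $k$ edges and maximum degree at most $D$, choose one that maximizes the sum of $\zeta(E_{ij})$ over ordered adjacent pairs. Call the maximum $\Psi$. Let $\mathbf F_1$ have entries $\operatorname{sign}(E_{ij})\min(|E_{ij}|,1/(2D))$ on this graph and zeros elsewhere. Then $\|\mathbf F_1\|_2\le1/2$ and $\langle\mathbf E,\mathbf F_1\rangle=\Psi\ge\|\mathbf F_1\|_F^2$.

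Second, if $k\ge n$, let $\mathbf F_2$ retain the $\lfloor k/n\rfloor$ rows of $\mathbf E$ with largest $e_i$, together with the matching columns. If $k<n$, let it retain the $k$ entries of largest modulus in the row with largest $e_i$, together with their transposes. In both cases $\mathbf F_2$ uses at most $k$ edges, $\|\mathbf F_2\|_2\le1/4$, and $\langle\mathbf E,\mathbf F_2\rangle=\|\mathbf F_2\|_F^2$. Moreover,

$$\sum_{i\in W}e_i\le4D\|\mathbf F_2\|_F^2\qquad\text{whenever }|W|\le2k/D. \tag{13}$$

For $k\ge n$, this holds because $|W|/\lfloor k/n\rfloor\le4n/D\le4D$. For $k<n$, it holds because $\|\mathbf F_2\|_F^2\ge(2k/n)\max_ie_i$.

Now consider the graph of $\mathbf X^*$. Let $W$ be its set of vertices of degree greater than $D$, so that $|W|\le2k/D$. Let $\mathcal G$ be the graph that remains after deleting $W$. Since $x^2\le D\zeta(x)$ for $|x|\le1/8$, the sum of $E_{ij}^2$ over ordered adjacent pairs of $\mathcal G$ is at most $D\Psi$.

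Let $W'$ consist of the vertices $i$ of $\mathcal G$ with $\sum_{j\sim i}|E_{ij}|>1/4$, where adjacency is in $\mathcal G$. For such a vertex, the terms smaller than $1/(8D)$ contribute at most $1/8$. The others contribute more than $1/8$, so $\sum_{j\sim i}\zeta(E_{ij})\ge1/(64D)$. Hence $|W'|\le64D\Psi$.

Let $U$ be the complement of $W\cup W'$. Obtain $\mathbf F$ from $\mathbf E$ by setting to zero the entries of $U\times U$ that lie outside the support of $\mathbf X^*$. Its $U\times U$ block has absolute row sums at most $1/4$, so $\|\mathbf F\|_2\le2\|\mathbf E\|_2+1/4\le1/2$. By Lemma 1(ii) and (13),

$$G(\mathbf X^*)\le\|\mathbf F\|_F^2\le2\sum_{i\in W\cup W'}e_i+D\Psi\le8D\langle\mathbf E,\mathbf F_2\rangle+3D\langle\mathbf E,\mathbf F_1\rangle.$$

By Lemma 1(iii), the right-hand side is at most $44D\max_{l=1,2}G(\mathbf I-\mathbf F_l/2)$. Both matrices $\mathbf I-\mathbf F_l/2$ are feasible and have eigenvalues in $[3/4,5/4]$. □

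## 5. Conclusions

Even for covariance matrices arbitrarily close to the identity, the stationarity guarantee for HANA cannot be upgraded to a constant-factor guarantee on the likelihood gain, as long as the algorithm starts from a diagonal matrix and uses $o(n^2/\log n)$ nonzeros. Optimal sparse solutions can use large eigenvalues to save entries, and fixed eigenvalue bounds or ridge terms exclude those solutions.

The examples are asymptotic and have dense inverses, so they do not conflict with the good performance reported for exactly sparse models. They also do not establish computational hardness for arbitrary algorithms. For fixed $\varepsilon\le1/8$, the worst-case factor lost by confining the eigenvalues to $[3/4,5/4]$ lies between orders $n^{1/8}$ and $n^{1/2}$. We have not determined the exact exponent.
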